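\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\bs}{\boldsymbol}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
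\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily A Primal-Dual Method of Partial Inverses\\ with Long Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The primal-dual method of partial inverses of Alghamdi, Alotaibi,
Combettes, and Shahzad is known to converge when its relaxation
parameters lie in $]0,2[$ and satisfy
$\sum\lambda_n(2-\lambda_n)=+\infty$. We show that neither requirement
is necessary. With no additional assumption on the operators, the
parameters may exceed $2$ infinitely often, they may be unbounded, and
the series may diverge to $-\infty$. The condition that takes their
place is the square summability of the relative amounts by which the
long steps outweigh the short steps preceding them. We also establish a
necessary condition for arbitrary positive parameters. It shows that
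square summability is the exact threshold for a class of schedules with
one long step per cycle.
\end{abstract}

\section{Introduction}

Given a maximally monotone operator $A$ on a real Hilbert space and a
closed vector subspace $V$, Spingarn \cite{Spin83} formed the partial
inverse $A_V$ by exchanging the $V^\bot$-components of the pairs in the
graph of $A$. The proximal point algorithm for $A_V$, called the
\emph{method of partial inverses}, finds $x\in V$ and $u\in V^\bot$
such that $u\in Ax$. Alghamdi, Alotaibi, Combettes, and Shahzad
\cite{AACS} took for $V$ the graph of a linear operator and obtained a
splitting algorithm for the following problem.

\begin{problem}
\label{prob:1}
The data are real Hilbert spaces $\HH$ and $\GG$, maximally monotone
operators $A\colon\HH\to2^{\HH}$ and $B\colon\GG\to2^{\GG}$, and a
bounded linear operator $L\colon\HH\to\GG$. One seeks $x\in\HH$ and
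$v\in\GG$ which solve, respectively, the primal and dual inclusions
\begin{equation}
\label{e:pd}
0\in Ax+L^*BLx\qquad\text{and}\qquad 0\in-LA^{-1}(-L^*v)+B^{-1}v.
\end{equation}
\end{problem}

Their main result \cite[Theorem~3.2]{AACS} asserts weak convergence to
a primal-dual solution, in the presence of summable errors, when the
relaxation parameters satisfy
\begin{equation}
\label{e:classical}
(\forall n\in\NN)\quad 0<\lambda_n<2\qquad\text{and}\qquad
\sum_{n\in\NN}\lambda_n(2-\lambda_n)=+\infty.
\end{equation}
Strong convergence can fail \cite{Bui20}. The purpose of this paper is
to weaken \eqref{e:classical}, which goes back to \cite{Groe72} and
remains the standard hypothesis for this algorithm and its relatives
\cite{Acta24}.

Steps larger than $2$, which we call \emph{long}, have been justified
in other settings. They accelerate gradient and proximal iterations for
minimizing a convex function \cite{Alts25,Grim24,Wang24}, but a partial
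inverse is in general not a subdifferential, even in minimization
problems. They can be accepted after a test on the residual
\cite{Gise16}. Recent enlargements of the parameter range of the
Douglas--Rachford algorithm rely on cocoercivity \cite{Bric26} or on a
subdifferential \cite{Sant26}. The closest work is that of Combettes
and Madariaga \cite{Mada25}, who allow random relaxations beyond $2$ by
imposing the sign condition on the expectation of
$\lambda_n(2-\lambda_n)$ only; convergence then holds almost surely for
each given problem. We are not aware of an earlier result for
deterministic schedules that are fixed in advance, satisfy
$\varlimsup\lambda_n>2$, and work for all maximally monotone operators.
As in \cite{Grim24}, we shall measure progress over groups of
iterations.

\begin{definition}
\label{d:1}
Let $(\lambda_n)_{n\in\NN}$ be a sequence in $\RPP$. Throughout the
paper,
\[
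\tau_n=\lambda_n(2-\lambda_n)\qquad\text{and}\qquad
\theta_n=\max\{1,\lambda_n-1\}.
\]
Let $0=n_0<m_0\leq n_1<m_1\leq n_2<\cdots$ be integers and set
\[
\alpha_j=\sum_{n=n_j}^{m_j-1}\tau_n\qquad\text{and}\qquad
\beta_j=\bigg(\prod_{n=m_j}^{n_{j+1}-1}\theta_n^2\bigg)-1,
\]
an empty product being $1$. These integers form a \emph{cycle
decomposition} of $(\lambda_n)_{n\in\NN}$ if $\lambda_n\leq2$ whenever
$n_j\leq n<m_j$, and $\inf_j\alpha_j>0$. The $j$th \emph{cycle} is
$I_j=\{n_j,\ldots,n_{j+1}-1\}$ and its \emph{excess} is
\[
\eta_j=\max\{0,\beta_j/\alpha_j-1\}.
\]
\end{definition}

Our main result is that every conclusion of \cite[Theorem~3.2]{AACS}
holds as soon as $\sum_j\eta_j^2<+\infty$. The original theorem is the
case $\beta_j\equiv0$. Conversely, this condition is necessary when
each cycle ends with a single long step, $(\alpha_j)_{j\in\NN}$
increases, and $(\eta_j)_{j\in\NN}$ decreases. For instance, if
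$(\eta_j)_{j\in\NN}$ is a decreasing sequence in $\RP$, the schedule
\begin{equation}
\label{e:alt}
(\forall j\in\NN)\quad\lambda_{2j}=1\quad\text{and}\quad
\lambda_{2j+1}=1+\sqrt{2+\eta_j}
\end{equation}
yields convergence on every solvable instance of Problem~\ref{prob:1}
if and only if $\sum_j\eta_j^2<+\infty$. Note that, in \eqref{e:alt},
$\sum_{n<2J}\lambda_n(2-\lambda_n)=-\sum_{j<J}\eta_j$.

Section~\ref{sec:2} treats Spingarn's method with long steps, and
Section~\ref{sec:3} the primal-dual algorithm. Necessary conditions are
the subject of Section~\ref{sec:4}. In Section~\ref{sec:5} we indicate
what is left open.

\medskip
\noindent{\bfseries Notation.}
Weak convergence is written $\weakly$, $P_V$ is the projector onto $V$,
and $\gra A$, $\zer A$, and $J_A=(\Id+A)^{-1}$ are the graph, the set
of zeros, and the resolvent of $A$. The words increasing and decreasing
are used in the wide sense. An operator $F$ defined on a real Hilbert
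space is firmly nonexpansive if $\|Fx-Fy\|^2\leq\scal{x-y}{Fx-Fy}$ for
all $x$ and $y$. This holds if and only if $\Id-2F$ is nonexpansive,
and also if and only if $F=\Id-J_A$ for some maximally monotone $A$.
Every monotone operator has a maximally monotone extension. These facts
can be found in \cite{Livre}.

\section{A method of partial inverses with long steps}
\label{sec:2}

In this section, $\KK$ is a real Hilbert space. We begin with standard
properties of a single step.

\begin{lemma}
\label{l:1}
Let $F\colon\KK\to\KK$ be firmly nonexpansive, let $z\in\zer F$, let
$y\in\KK$, and let $\lambda\in\RPP$. Set $y'=y-\lambda Fy$ and
$\theta=\max\{1,\lambda-1\}$. Then:
\begin{enumerate}
\item
$\Id-\lambda F$ is $\theta$-Lipschitzian and $\|Fy'\|\leq\theta\|Fy\|$.
\item
$\|y'-z\|^2=\|y-z\|^2-\lambda(2-\lambda)\|Fy\|^2-2\lambda\delta$, where
$\delta=\scal{y-z}{Fy}-\|Fy\|^2\geq0$.
\item
$(2-\lambda)\|Fy-Fy'\|^2\leq\lambda(\|Fy\|^2-\|Fy'\|^2)$.
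\end{enumerate}
\end{lemma}
\begin{proof}
(i): The operator $R=\Id-2F$ is nonexpansive and
$\theta=|1-\lambda/2|+\lambda/2$. It remains to write
$\Id-\lambda F=(1-\lambda/2)\Id+(\lambda/2)R$ and
$Fy'=(1-\lambda/2)Fy+(Ry-Ry')/2$.

(ii): Expand the square.

(iii): $2\|Fy-Fy'\|^2\leq2\lambda\scal{Fy}{Fy-Fy'}
=\lambda(\|Fy\|^2-\|Fy'\|^2+\|Fy-Fy'\|^2)$.
\end{proof}

The next estimate is the key to our analysis. With $c=0$, it is the
classical inequality behind the residual bounds of
\cite{Brez78,Davi16}, which are known not to be tight for unit steps
\cite{Guya20}. We need an additional quartic term whose coefficient
depends neither on the number of steps nor on how close they are to $0$
or $2$.

\begin{lemma}
\label{l:2}
Let $F\colon\KK\to\KK$ be firmly nonexpansive, let $z\in\zer F$, let
$\kappa\in\left]0,1\right]$, and let $\lambda_0,\ldots,\lambda_{N-1}$
in $]0,2]$ be such that $\alpha=\sum_{k<N}\tau_k\geq8\kappa$. Let
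$y_0\in\KK$ be such that $\rho=\|y_0-z\|>0$, and set
$y_{k+1}=y_k-\lambda_kFy_k$ for $k<N$. Then, with $c=(\kappa^2/216)^2$,
\begin{equation}
\label{e:key}
\|y_N-z\|^2+\alpha\|Fy_N\|^2
+c\bigg(\frac{\alpha\|Fy_N\|^2}{\rho}\bigg)^2\leq\rho^2.
\end{equation}
\end{lemma}
\begin{proof}
After a translation, $z=0$. Set $g_k=Fy_k$, $q_k=\|g_k\|^2$, and
$\delta_k=\scal{y_k}{g_k}-q_k\geq0$. By Lemma~\ref{l:1}, $(q_k)$
decreases, $\|g_k\|\leq\|y_k\|\leq\rho$, and
\begin{equation}
\label{e:Delta}
\Delta=\rho^2-\|y_N\|^2-\alpha q_N
=\sum_{k<N}\big(2\lambda_k\delta_k+\tau_k(q_k-q_N)\big)\in[0,\rho^2].
\end{equation}
Let $m$ be the first index such that
$\sum_{k\leq m}\tau_k\geq\alpha/4$. Then
\begin{equation}
\label{e:m}
\alpha(q_m-q_N)\leq4\Delta\qquad\text{and}\qquad
\sum_{k=m}^{N-1}\tau_k\geq3\alpha/4.
\end{equation}
We split $\{m,\ldots,N-1\}$ into groups, from right to left. Starting
with $j=N$, take the largest $i\geq m$ such that
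$\sum_{k=i}^{j-1}\lambda_k\geq\kappa$, form the group
$G=\{i,\ldots,j-1\}$, replace $j$ by $i$, and repeat as long as
possible. The steps left over have sum less than $\kappa$, and
$\tau_k\leq2\lambda_k$. Hence the numbers $\tau_G=\sum_{k\in G}\tau_k$
satisfy
\begin{equation}
\label{e:groups}
\alpha/2\leq3\alpha/4-2\kappa\leq\sum_G\tau_G\leq\alpha.
\end{equation}
Fix a group $G=\{i,\ldots,j-1\}$ and set
\[
T=\sum_{i<k<j}\lambda_k,\quad\Lambda=\lambda_i+T,\quad
\mu=2-\lambda_i+T,\quad\ell=q_i-q_j,\quad
D_G=\max_{k\in G}\|g_k-g_j\|.
\]
Then $T<\kappa\leq1$, $\kappa\leq\Lambda\leq3$, $T\leq\mu\leq3$, and
$\tau_G\leq2\mu\leq6$.

Let us first bound $D_G$. If $i<k<j$, Lemma~\ref{l:1}(iii) and the
Cauchy--Schwarz inequality give
\begin{equation}
\label{e:small}
\|g_k-g_j\|\leq\sum_{l=k}^{j-1}\sqrt{\lambda_l(q_l-q_{l+1})}
\leq\sqrt{\ell}.
\end{equation}
Now set $b=g_i-g_j$. Since $2\scal{g_i}{b}=\ell+\|b\|^2$ and
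$2\scal{g_j}{b}=\ell-\|b\|^2$, firm nonexpansiveness and
\eqref{e:small} yield
\[
2\|b\|^2\leq2\sum_{k\in G}\lambda_k\scal{g_k}{b}
\leq\lambda_i(\ell+\|b\|^2)+T(\ell-\|b\|^2)+2T\sqrt{\ell}\,\|b\|.
\]
As $T\leq\sqrt{\mu}$, we get
$\mu\|b\|^2\leq3\ell+2\sqrt{\mu\ell}\,\|b\|$ and therefore
$\mu\|b\|^2\leq9\ell$. Together with \eqref{e:small}, this shows that
\begin{equation}
\label{e:diam}
\tau_GD_G^2\leq18(q_i-q_j).
\end{equation}

Next, we bound $q_N$ in terms of $D_G$. Let $k\in G$ and set
$\Lambda_k=\sum_{l=k}^{j-1}\lambda_l\leq3$. Then
\[
q_j\leq\scal{y_j}{g_j}
=\scal{y_k}{g_j}-\sum_{l=k}^{j-1}\lambda_l\scal{g_l}{g_j}
\leq\delta_k+q_k+\rho D_G-\Lambda_k(q_j-\rho D_G).
\]
Since $q_k-q_j\leq2\rho D_G$, it follows that
$\Lambda_kq_j\leq\delta_k+6\rho D_G$. We multiply by $\lambda_k$, sum
over $G$, and use $\sum_{k\in G}\lambda_k\Lambda_k\geq\Lambda^2/2$ to
obtain
\[
q_N\leq q_j\leq\frac{1}{\kappa^2}
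\bigg(\sum_{k\in G}2\lambda_k\delta_k+12\rho D_G\bigg).
\]

Finally, multiply this inequality by $\tau_G$ and sum over all groups.
By Cauchy--Schwarz, \eqref{e:groups}, \eqref{e:diam}, and \eqref{e:m},
$\sum_G\tau_GD_G\leq\sqrt{18\alpha(q_m-q_N)}\leq\sqrt{72\Delta}$.
Thus, in view of \eqref{e:Delta},
\[
\frac{\alpha q_N}{2}\leq
\frac{6\Delta+12\rho\sqrt{72\Delta}}{\kappa^2}
\leq\frac{108\rho\sqrt{\Delta}}{\kappa^2},
\]
which is \eqref{e:key}.
\end{proof}

\begin{theorem}
\label{t:1}
Let $F\colon\KK\to\KK$ be firmly nonexpansive with
$\zer F\neq\varnothing$, and let $(\lambda_n)_{n\in\NN}$ have a cycle
decomposition such that $\sum_j\eta_j^2<+\infty$. Let $z_0\in\KK$, let
$(c_n)_{n\in\NN}$ in $\KK$ satisfy
$\sum_j\sqrt{1+\beta_j}\sum_{n\in I_j}\|c_n\|<+\infty$, and set
\[
(\forall n\in\NN)\quad z_{n+1}=z_n-\lambda_nFz_n+c_n.
\]
Then $Fz_n\to0$ and $(z_n)_{n\in\NN}$ converges weakly to a zero of
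$F$.
\end{theorem}
\begin{proof}
For every $j$, define an error-free orbit by $y^j_{n_j}=z_{n_j}$ and
$y^j_{n+1}=y^j_n-\lambda_nFy^j_n$ for $n\in I_j$. Set
$E_j=\sqrt{1+\beta_j}\sum_{n\in I_j}\|c_n\|$ and
$\gamma_j=\|Fy^j_{m_j}\|^2$. By Lemma~\ref{l:1}(i), for
$n_j\leq n\leq n_{j+1}$,
\begin{equation}
\label{e:compare}
\|z_n-y^j_n\|\leq E_j\qquad\text{and}\qquad
\|Fy_n^j\|^2\leq
\begin{cases}
\|Fz_{n_j}\|^2,&\text{if }n\leq m_j;\\
(1+\beta_j)\gamma_j,&\text{if }n\geq m_j.
\end{cases}
\end{equation}
Fix $z\in\zer F$. If $m_j\leq n<n_{j+1}$ and
$\pi_n=\prod_{k=m_j}^{n-1}\theta_k^2$, then
$\|Fy^j_n\|^2\leq\pi_n\gamma_j$ and $-\tau_n\leq\theta_n^2-1$. Hence
Lemma~\ref{l:1}(ii) gives
$\|y^j_{n+1}-z\|^2\leq\|y^j_n-z\|^2+(\pi_{n+1}-\pi_n)\gamma_j$.
The steps before $m_j$ do not increase the distance to $z$. Therefore
\begin{equation}
\label{e:long}
n_j\leq k\leq l\leq n_{j+1}\quad\Rightarrow\quad
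\|y^j_l-z\|^2\leq\|y^j_k-z\|^2+\beta_j\gamma_j.
\end{equation}
Set $\rho_j=\|z_{n_j}-z\|$ and $\xi_j=\alpha_j\gamma_j/\rho_j$ (if
$\rho_j=0$, then $\gamma_j=0$ and we set $\xi_j=0$). We apply
\eqref{e:long} with $k=m_j$, the inequality
$\beta_j\leq(1+\eta_j)\alpha_j$, and Lemma~\ref{l:2} with
$\kappa=\min\{1,\inf_j\alpha_j/8\}$ to get
\begin{equation}
\label{e:cycle}
\|y^j_{n_{j+1}}-z\|^2\leq\rho_j^2-c\xi_j^2+\eta_j\rho_j\xi_j
\leq\bigg(1+\frac{\eta_j^2}{2c}\bigg)\rho_j^2-\frac{c}{2}\xi_j^2.
\end{equation}
In particular, $\rho_{j+1}\leq(1+\eta_j^2/(4c))\rho_j+E_j$. Since
$(\eta_j^2)$ and $(E_j)$ are summable, $(\rho_j)$ has a finite limit
$\rho$ \cite[Lemma~5.31]{Livre}. By \eqref{e:compare},
$\|y^j_{n_{j+1}}-z\|\to\rho$ as well, and \eqref{e:cycle} forces
$\xi_j\to0$. Consequently,
\begin{equation}
\label{e:gamma}
(1+\beta_j)\gamma_j\leq(\alpha_j^{-1}+1+\eta_j)\rho_j\xi_j\to0.
\end{equation}
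Using \eqref{e:compare} with $n=n_{j+1}$, we deduce that
$Fz_{n_j}\to0$. Using it again for arbitrary $n$, we obtain $Fz_n\to0$.
Moreover, by \eqref{e:long}, for every $n\in I_j$,
\[
\|y^j_{n_{j+1}}-z\|^2-\beta_j\gamma_j\leq\|y^j_n-z\|^2
\leq\rho_j^2+\beta_j\gamma_j,
\]
so that $\|z_n-z\|\to\rho$ by \eqref{e:compare} and \eqref{e:gamma}.

Thus $(\|z_n-z\|)_{n\in\NN}$ converges for every $z\in\zer F$. Since
$Fz_n\to0$, every weak sequential cluster point of $(z_n)_{n\in\NN}$
lies in $\zer F$ by the demiclosedness principle
\cite[Corollary~4.28]{Livre}. These two properties imply weak
convergence to a point in $\zer F$ \cite[Lemma~2.47]{Livre}.
\end{proof}

We can now extend \cite[Theorem~2.4]{AACS}.

\begin{corollary}
\label{c:1}
Let $\bs A\colon\KK\to2^{\KK}$ be maximally monotone and let $\bs V$ be
a closed vector subspace of $\KK$ such that
$\bs S=(\bs V\times\bs V^\bot)\cap\gra\bs A\neq\varnothing$. Let
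$(\lambda_n)_{n\in\NN}$ be as in Theorem~\ref{t:1}, and let
$(\bs e_n)_{n\in\NN}$ in $\KK$ satisfy
$\sum_j\sqrt{1+\beta_j}\sum_{n\in I_j}\lambda_n\|\bs e_n\|<+\infty$.
Given $(\bs x_0,\bs u_0)\in\bs V\times\bs V^\bot$, iterate
\begin{equation}
\label{e:spin}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
\bs p_n=J_{\bs A}(\bs x_n+\bs u_n)+\bs e_n\\
\bs r_n=\bs x_n+\bs u_n-\bs p_n\\
\bs x_{n+1}=\bs x_n-\lambda_nP_{\bs V}\bs r_n\\
\bs u_{n+1}=\bs u_n-\lambda_nP_{\bs V^\bot}\bs p_n.
\end{array}
\right.
\end{equation}
Then $\bs x_n-P_{\bs V}(\bs p_n-\bs e_n)\to\bs0$,
$\bs u_n-P_{\bs V^\bot}(\bs r_n+\bs e_n)\to\bs0$, and
$(\bs x_n,\bs u_n)_{n\in\NN}$ converges weakly to a point in $\bs S$.
\end{corollary}
\begin{proof}
Set $F=P_{\bs V}(\Id-J_{\bs A})+P_{\bs V^\bot}J_{\bs A}$ and
$W=P_{\bs V}-P_{\bs V^\bot}$. Since $W$ is an isometry and
$\Id-2F=W(2J_{\bs A}-\Id)$, $F$ is firmly nonexpansive. In addition,
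\[
F\bs z=\bs0\;\Leftrightarrow\;J_{\bs A}\bs z=P_{\bs V}\bs z
\;\Leftrightarrow\;(P_{\bs V}\bs z,P_{\bs V^\bot}\bs z)\in\bs S.
\]
Now set $\bs z_n=\bs x_n+\bs u_n$. Then $\bs x_n=P_{\bs V}\bs z_n$,
$\bs u_n=P_{\bs V^\bot}\bs z_n$, and
$\bs z_{n+1}=\bs z_n-\lambda_nF\bs z_n+\lambda_nW\bs e_n$. The first
two sequences in the conclusion are $(P_{\bs V}F\bs z_n)_{n\in\NN}$ and
$(P_{\bs V^\bot}F\bs z_n)_{n\in\NN}$. All the claims thus follow from
Theorem~\ref{t:1}.
\end{proof}

\section{Primal-dual composite method with long steps}
\label{sec:3}

The iteration and the four conclusions below are those of
\cite[Theorem~3.2]{AACS}, and so is the product space reduction in the
proof. The hypotheses on the parameters are new.

\begin{theorem}
\label{t:2}
Suppose that the primal inclusion in Problem~\ref{prob:1} has a
solution and write $Q=(\Id+L^*L)^{-1}$. Let $(\lambda_n)_{n\in\NN}$ be
a sequence in $\RPP$ with a cycle decomposition, and let
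$(a_n,b_n)_{n\in\NN}$ be a sequence in $\HH\times\GG$. Suppose that
\begin{equation}
\label{e:excess}
\sum_{j\in\NN}\eta_j^2<+\infty
\end{equation}
and that
\begin{equation}
\label{e:errors}
\sum_{j\in\NN}\sqrt{1+\beta_j}\sum_{n\in I_j}
\lambda_n\sqrt{\|a_n\|^2+\|b_n\|^2}<+\infty.
\end{equation}
Starting from $x_0\in\HH$, $v_0\in\GG$, $y_0=Lx_0$, and $u_0=-L^*v_0$,
iterate
\begin{equation}
\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{ll}
p_n=J_A(x_n+u_n)+a_n,&q_n=J_B(y_n+v_n)+b_n\\
r_n=x_n+u_n-p_n,&s_n=y_n+v_n-q_n\\
t_n=Q(r_n+L^*s_n),&w_n=Q(p_n+L^*q_n)\\
x_{n+1}=x_n-\lambda_nt_n,&y_{n+1}=y_n-\lambda_nLt_n\\
u_{n+1}=u_n+\lambda_n(w_n-p_n),\quad&v_{n+1}=v_n+\lambda_n(Lw_n-q_n).
\end{array}
\right.
\end{equation}
Set $d_n=Q(a_n+L^*b_n)$. Then, for some solution
$(\overline x,\overline v)$ to \eqref{e:pd}:
\begin{enumerate}
\item
$x_n-w_n+d_n\to0$ and $y_n-Lw_n+Ld_n\to0$.
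\item
$u_n-r_n+t_n-a_n+d_n\to0$ and $v_n-s_n+Lt_n-b_n+Ld_n\to0$.
\item
$-L^*\overline v\in A\overline x$ and $\overline v\in BL\overline x$.
\item
$x_n\weakly\overline x$ and $v_n\weakly\overline v$.
\end{enumerate}
\end{theorem}
\begin{proof}
In $\KK=\HH\oplus\GG$, set $\bs V=\gra L$ and
$\bs A\colon(x,y)\mapsto Ax\times By$. The operator $\bs A$ is
maximally monotone, $J_{\bs A}(x,y)=(J_Ax,J_By)$, and
$\bs V^\bot=\{(-L^*v,v)\mid v\in\GG\}$. Minimizing
$\|x'-x\|^2+\|Lx'-y\|^2$ over $x'$ shows that
\begin{equation}
\label{e:proj}
P_{\bs V}(x,y)=\big(Q(x+L^*y),LQ(x+L^*y)\big).
\end{equation}
Hence \eqref{e:algo} is \eqref{e:spin} with $\bs x_n=(x_n,y_n)$,
$\bs u_n=(u_n,v_n)$, $\bs p_n=(p_n,q_n)$, $\bs r_n=(r_n,s_n)$, and
$\bs e_n=(a_n,b_n)$. The set $\bs S$ consists of the pairs
$((x,Lx),(-L^*v,v))$ such that $-L^*v\in Ax$ and $v\in BLx$, and it is
nonempty by assumption. Corollary~\ref{c:1} and \eqref{e:proj} now give
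(i)--(iv). Finally, (iii) implies that
$0\in A\overline x+L^*BL\overline x$,
$\overline x\in A^{-1}(-L^*\overline v)$, and
$L\overline x\in B^{-1}\overline v$, so $(\overline x,\overline v)$
solves \eqref{e:pd}.
\end{proof}

\begin{remark}
Under \eqref{e:classical}, we can take $m_j=n_{j+1}$ large enough to
have $\alpha_j\geq1$. Then $\beta_j=\eta_j=0$, and Theorem~\ref{t:2}
becomes \cite[Theorem~3.2]{AACS}. More generally, whenever
$(\beta_j)_{j\in\NN}$ is bounded, \eqref{e:errors} is equivalent to the
error condition of that theorem. Theorem~4.1 and Corollaries~3.5, 3.7,
and~4.3 of \cite{AACS} concern rewritings or special cases of
\eqref{e:algo}, and they extend in the same way.
\end{remark}

\begin{example}
\label{ex:1}
Condition \eqref{e:excess} holds in each of the following cases.
\begin{enumerate}
\item
The schedule is \eqref{e:alt} with $\eta_j=(j+1)^{-\sigma}$ and
$1/2<\sigma\leq1$. Here $\sum_n\lambda_n(2-\lambda_n)=-\infty$.
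\item
Cycle $j$ consists of $j+1$ steps equal to $1$ and one step equal to
$1+\sqrt{j+2}$. Here $\alpha_j=\beta_j=j+1$ and $(\lambda_n)_{n\in\NN}$
is unbounded.
\item
Cycle $j$ consists of one step equal to $1$ and $j+1$ steps equal to
$1+2^{1/(2j+2)}$. Here $\alpha_j=\beta_j=1$ and the proportion of long
steps tends to $1$.
\item
Each cycle consists of $K$ steps equal to $1$ and $m$ steps equal to
$3$, where $4^m\leq K+1$.
\end{enumerate}
\end{example}

\section{Necessary conditions on the relaxation parameters}
\label{sec:4}

Take $\GG=\HH$, $L=\Id$, $B=A$, and $v_0=0$ in \eqref{e:algo}, with no
errors. Then $Q=\Id/2$ and, by induction, $y_n=x_n$, $u_n=v_n=0$, and
$(x_n)_{n\in\NN}$ obeys the recursion
\begin{equation}
\label{e:ppa}
z_{n+1}=z_n-\lambda_n(z_n-J_Az_n).
\end{equation}
It is therefore enough to build counterexamples for \eqref{e:ppa} with
$0\in A0$. Following an idea of Genel and Lindenstrauss \cite{Gene75},
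we prescribe the orbit first and obtain the operator by extension.
Specifically, suppose that $z_n=p_n+g_n$ and
$z_{n+1}=z_n-\lambda_ng_n$, and that the pairs $(p_n,g_n)$ form,
together with $(0,0)$, a monotone set. Then \eqref{e:ppa} holds for
every maximally monotone extension $A$ of that set.

Monotonicity will come from the following fact. We fix a $C^\infty$
function $\chi\colon\RP\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on
$[2,+\infty[$.

\begin{lemma}
\label{l:3}
There exists $\delta\in\left]0,1/2\right]$ with the following property.
Let $Y\geq1/\delta$, and let $r$ and $\phi$ be smooth real functions on
$[0,2Y]$ such that $\phi(0)=0$ and $|r|$, $|r'|$, $|r''|$, $|\phi'-1|$,
$|\phi''|$, and $|\phi'''|$ are bounded by $\delta$. Then
\begin{equation}
\label{e:osc}
(\forall U\in\RPP)\quad
\int_0^{2Y}\xi^{1/2}e^{-\xi^2+r(\xi)}\chi(\xi/Y)
\sin\big(U\phi(\xi)\big)\,d\xi>0.
\end{equation}
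\end{lemma}
\begin{proof}
Below, $C$ and $c_0$ denote strictly positive constants that depend at
most on $\chi$, and $C$ may vary. For $G\in C^2(\RP)$, set
\[
\|G\|_*=\max_{0\leq i\leq2}\,\sup_{t\geq0}e^t|G^{(i)}(t)|
\quad\text{and}\quad
\mathcal I(G,U)=\int_0^\infty t^{1/2}G(t)\sin(Ut)\,dt.
\]
We first claim that, if $\|G\|_*<+\infty$, then
\begin{equation}
\label{e:upper}
|\mathcal I(G,U)|\leq C\|G\|_*\min\{U,U^{-3/2}\}.
\end{equation}
For $U\leq1$, use $|\sin(Ut)|\leq Ut$. For $U>1$, note that
$H(t)=t^{1/2}G(t)$ satisfies $|H^{(i)}(t)|\leq C\|G\|_*t^{1/2-i}$ for
$i\leq2$, and that $H$ and $H'$ vanish at infinity. Two integrations by
parts on $[1/U,+\infty[$ give
\[
|\mathcal I(G,U)|\leq\int_0^{1/U}|H|+\frac{|H(1/U)|}{U}
+\frac{|H'(1/U)|}{U^2}+\frac{1}{U^2}\int_{1/U}^\infty|H''|
\leq C\|G\|_*U^{-3/2}.
\]

Next, let $G_0(t)=e^{-t^2}$. From the identities
\[
t^{-1/2}=\frac{1}{\Gamma(1/4)}\int_0^\infty y^{-3/4}e^{-yt^2}dy
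\quad\text{and}\quad
\int_0^\infty te^{-at^2}\sin(Ut)\,dt
=\frac{\sqrt\pi\,U}{4a^{3/2}}e^{-U^2/(4a)}
\]
and Fubini's theorem, we obtain
\begin{equation}
\label{e:lower}
\mathcal I(G_0,U)=\frac{\sqrt\pi\,U}{4\Gamma(1/4)}\int_0^\infty
\frac{e^{-U^2/(4+4y)}}{y^{3/4}(1+y)^{3/2}}\,dy
\geq c_0\min\{U,U^{-3/2}\},
\end{equation}
where the inequality results from integrating only between
$\max\{1,U^2\}$ and $2\max\{1,U^2\}$.

Now let $\psi$ be the inverse function of $\phi$. The substitution
$\xi=\psi(t)$ turns the integral in \eqref{e:osc} into
$\mathcal I(G,U)$, where
\[
G(t)=\big(\psi(t)/t\big)^{1/2}\psi'(t)\,
e^{-\psi(t)^2+r(\psi(t))}\chi\big(\psi(t)/Y\big)
\]
on $[0,\phi(2Y)]$ and $G=0$ beyond. The functions $\psi'-1$, $\psi''$,
and $\psi'''$ are bounded by $C\delta$. So are $\psi(t)/t-1$ and its
first two derivatives, because $\psi(t)/t=\int_0^1\psi'(st)\,ds$.
Hence, as $\delta\to0$, $G\to G_0$ in $C^2$ on every compact interval,
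uniformly in $(Y,r,\phi)$. On the other hand, $t/2\leq\psi(t)\leq2t$,
which gives $|G^{(i)}(t)|\leq C(1+t)^2e^{-t^2/4}$ for $i\leq2$.
Altogether, $\|G-G_0\|_*\to0$ uniformly in $(Y,r,\phi)$. We conclude by
applying \eqref{e:upper} to $G-G_0$ and comparing with \eqref{e:lower}.
\end{proof}

The next theorem applies to arbitrary positive parameters. In Fourier
variables, the orbit constructed in its proof is a bump that travels at
a decreasing speed. Short steps widen it and long steps narrow it,
while the slowing down makes the operator monotone.

\begin{theorem}
\label{t:3}
Let $(\lambda_n)_{n\in\NN}$ be a sequence in $\RPP$. Suppose that, for
every $\zeta>0$, there exists a decreasing, finitely supported sequence
$(h_n)_{n\in\NN}$ in $\RP$ such that
\begin{equation}
\label{e:test}
\sum_{n\in\NN}\tau_nh_n\leq-1\qquad\text{and}\qquad
\sum_{n\in\NN}(|\tau_n|+\tau_n^2)h_n^2\leq\zeta.
\end{equation}
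Then there exist a solvable instance of Problem~\ref{prob:1} and a
starting point for which \eqref{e:algo}, run without errors, produces
an unbounded sequence $(x_n)_{n\in\NN}$.
\end{theorem}
\begin{proof}
It suffices to find, for every $M\geq3$, a maximally monotone operator
$A$ with $0\in A0$, an orbit of \eqref{e:ppa}, and an index $N$ such
that
\begin{equation}
\label{e:goal}
\|z_N\|^2\geq\tfrac12(M/2)^{1/4}\|z_0\|^2>0.
\end{equation}
Indeed, after rescaling the graphs, we then have for every $i\in\NN$ an
operator $A_i$ with $0\in A_i0$ and an orbit which starts with norm
$2^{-i}$ and reaches a norm of at least $2^i$. The operators
$\Id-J_{A_i}$ are firmly nonexpansive and vanish at $0$, so they define
coordinatewise a firmly nonexpansive operator on the Hilbert direct
sum. The latter is $\Id-J_A$ for a maximally monotone $A$ with
$0\in A0$, and it has an unbounded orbit.

\emph{Choice of the speeds.}
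Fix $M\geq3$ and let $\zeta\in\left]0,1\right]$ be small. By
homogeneity, we can find $(h_n)_{n\in\NN}$ as in \eqref{e:test} with
$-M$ in place of $-1$. Replace each $h_n$ by $h_{n'}$, where $n'$ is
the first index such that $n'\geq n$ and $\lambda_{n'}>2$, or by $0$ if
there is no such index. The new sequence is decreasing, and it differs
from the old one only by smaller values at indices where $\tau_n\geq0$.
Both inequalities therefore persist, and now
\begin{equation}
\label{e:flat}
\lambda_n\leq2\quad\Rightarrow\quad h_{n+1}=h_n.
\end{equation}
We have $|\tau_n|h_n\leq\sqrt\zeta$ for every $n$, and $h_0=h_k$ for
the first $k$ such that $\lambda_k>2$. Hence
\begin{equation}
\label{e:hsmall}
\sup_{n\in\NN}\,(1+|\tau_n|)h_n=O(\zeta^{1/2}).
\end{equation}
Here and below, the implied constants depend only on
$(\lambda_n)_{n\in\NN}$. Set $\nu_n=\sqrt{h_n}$ and
$\omega_n=M+\sum_{k<n}\tau_kh_k$, and let $N$ be the first index such
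that $\omega_N\leq2$. Then $\omega_n\geq1$ for $n\leq N$, and $\nu_n>0$
for $n<N$.

\emph{The orbit.}
Set $X=\zeta^{-1/8}$ and
$d\mu=\xi^{-1/2}e^{-M\xi^2}\chi(\xi/X)\,d\xi$ on $[0,2X]$. We work in
the complex-valued space $L^2(\mu)$ with the real scalar product
$\operatorname{Re}\int f\overline g\,d\mu$. Set $z_0=1$ and, for $n<N$,
\[
p_n(\xi)=\frac{z_n(\xi)}{1+\mathrm i\nu_n\xi},\qquad
g_n(\xi)=\mathrm i\nu_n\xi\,p_n(\xi),\qquad
z_{n+1}=z_n-\lambda_ng_n.
\]
Then $z_n=p_n+g_n$, $\scal{p_n}{g_n}=0$, and
\begin{equation}
\label{e:step}
z_{n+1}(\xi)=\big(1+\mathrm i(1-\lambda_n)\nu_n\xi\big)p_n(\xi).
\end{equation}
Since $(1-\lambda_k)^2=1-\tau_k$,
\[
\ln\frac{|z_{k+1}(\xi)|^2}{|z_k(\xi)|^2}
=\ln\frac{1+(1-\tau_k)h_k\xi^2}{1+h_k\xi^2}
=-\tau_kh_k\xi^2
+h_k^2\int_{1-\tau_k}^1\frac{y\,\xi^4}{1+yh_k\xi^2}\,dy.
\]
In the last integral, $0\leq y\leq1+|\tau_k|$. Moreover, for $i\leq2$,
the $i$th derivative of $\xi\mapsto\xi^4/(1+a\xi^2)$ is $O(\xi^{4-i})$,
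uniformly in $a\geq0$. Summing over $k$ and using the second inequality
in \eqref{e:test}, we find that, for $n\leq N$ and on $[0,2X]$,
\begin{equation}
\label{e:modulus}
e^{-M\xi^2}|z_n(\xi)|^2=e^{-\omega_n\xi^2+R_n(\xi)},
\quad\text{where}\quad
|R_n|+|R_n'|+|R_n''|=O(\zeta X^4)=O(\zeta^{1/2}).
\end{equation}
In particular, as $\zeta\to0$,
$\omega_n^{1/4}\|z_n\|^2\to\int_0^\infty\xi^{-1/2}e^{-\xi^2}d\xi$
uniformly in $n\leq N$. Since $\omega_0=M$ and $\omega_N\leq2$,
\eqref{e:goal} holds for $\zeta$ small enough.

\emph{Monotonicity.}
As $\scal{p_n}{g_n}=0$, it remains to show that
$\scal{p_m-p_n}{g_m-g_n}\geq0$ for $m<n<N$. By \eqref{e:step},
$p_m\overline{p_n}=|p_m|\,|p_n|\,e^{\mathrm i\Psi}$, where
\[
\Psi(\xi)=\sum_{k=m}^{n-1}\Big(\arctan(\nu_{k+1}\xi)
-\arctan\big((1-\lambda_k)\nu_k\xi\big)\Big)
=\sum_{k=m}^{n-1}\int_{(1-\lambda_k)\nu_k}^{\nu_{k+1}}
\frac{\xi}{1+y^2\xi^2}\,dy.
\]
Thus,
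\begin{equation}
\label{e:pair}
\scal{p_m-p_n}{g_m-g_n}=-\scal{p_m}{g_n}-\scal{g_m}{p_n}
=(\nu_m-\nu_n)\int\xi\,|p_m|\,|p_n|\sin\Psi\,d\mu,
\end{equation}
and $\nu_m\geq\nu_n$. By \eqref{e:flat},
$(1-\lambda_k)\nu_k<\nu_{k+1}$ for $m\leq k<n$. Hence $U=\Psi'(0)>0$,
and $\phi=\Psi/U$ is an average of functions
$\xi\mapsto\xi/(1+y^2\xi^2)$ in which $y^2=O(\zeta^{1/2})$ by
\eqref{e:hsmall}. On $[0,2X]$, the first three derivatives of such a
function are $1+O(y^2X^2)$, $O(|y|)$, and $O(y^2)$. Therefore
\[
|\phi'-1|+|\phi''|+|\phi'''|=O(\zeta^{1/4}).
\]
Next, $|p_n|^2=|z_n|^2/(1+h_n\xi^2)$, and $\ln(1+h_n\xi^2)$ and its
first two derivatives are $O(h_nX^2)=O(\zeta^{1/4})$. With
$\omega=(\omega_m+\omega_n)/2\geq1$, \eqref{e:modulus} thus gives
\[
e^{-M\xi^2}|p_m(\xi)|\,|p_n(\xi)|=e^{-\omega\xi^2+r(\xi)},
\quad\text{where}\quad|r|+|r'|+|r''|=O(\zeta^{1/4}).
\]
After the change of variable $\xi\mapsto\xi/\sqrt\omega$, the integral
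in \eqref{e:pair} becomes $\omega^{-3/4}$ times that in \eqref{e:osc},
with $(Y,r,\phi,U)$ replaced by
\[
\big(X\sqrt\omega,\;r(\cdot/\sqrt\omega),\;
\sqrt\omega\,\phi(\cdot/\sqrt\omega),\;U/\sqrt\omega\big).
\]
Since $\omega\geq1$, the above bounds are preserved. They are uniform
in $m$ and $n$. Hence, for $\zeta$ small enough, Lemma~\ref{l:3}
applies to all pairs simultaneously and \eqref{e:pair} is nonnegative.
\end{proof}

We deduce that \eqref{e:excess} is an exact threshold.

\begin{corollary}
\label{c:2}
Let $(\lambda_n)_{n\in\NN}$ have a cycle decomposition in which$m_j=n_{j+1}-1$ and $\lambda_{m_j}\geq2$ for every $j$. Suppose that
$(\alpha_j)_{j\in\NN}$ is increasing and that $(\eta_j)_{j\in\NN}$ is
decreasing. Then the following are equivalent:
\begin{enumerate}
\item
$\sum_j\eta_j^2<+\infty$.
\item
The conclusions of Theorem~\ref{t:2} hold for all solvable instances,
all starting points, and all errors satisfying \eqref{e:errors}.
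\item
Without errors, $(x_n)_{n\in\NN}$ is bounded for all solvable instances
and all starting points.
\end{enumerate}
\end{corollary}
\begin{proof}
(i)$\Rightarrow$(ii): Theorem~\ref{t:2}.

(ii)$\Rightarrow$(iii): Weakly convergent sequences are bounded.

(iii)$\Rightarrow$(i): Suppose that
$S_J=\sum_{j\leq J}\eta_j^2\to+\infty$. Then every $\eta_j$ is strictly
positive, so $-\tau_{m_j}=\beta_j=(1+\eta_j)\alpha_j$. Set
$h_n=\eta_j/(\alpha_jS_J)$ if $n\in I_j$ with $j\leq J$, and $h_n=0$
otherwise. This sequence is decreasing and $\sum_n\tau_nh_n=-1$. Since
$0\leq\tau_n\leq1$ for $n_j\leq n<m_j$,
\[
\sum_{n\in\NN}(|\tau_n|+\tau_n^2)h_n^2
\leq\sum_{j\leq J}
\frac{(2\alpha_j+\beta_j+\beta_j^2)\eta_j^2}{\alpha_j^2S_J^2}
\leq\frac{(3+\eta_0)/\alpha_0+(1+\eta_0)^2}{S_J}\to0.
\]
By Theorem~\ref{t:3}, (iii) fails.
\end{proof}

\begin{example}
The statement made about \eqref{e:alt} is the case $\alpha_j\equiv1$ of
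Corollary~\ref{c:2}. As another instance, let $(\lambda_n)_{n\in\NN}$
have period $p\geq2$, with $\lambda_0,\ldots,\lambda_{p-2}$ in $]0,2[$
and $\lambda_{p-1}\geq2$. Then the method converges on all solvable
instances if and only if $\sum_{k<p}(\lambda_k-1)^2\leq p$. Thus, after
$K$ unit steps, the longest step that can be taken periodically is
exactly $1+\sqrt{K+1}$.
\end{example}

\begin{remark}
The threshold in Corollary~\ref{c:2} cannot be detected with linear
operators. If $J_A$ is linear in \eqref{e:ppa}, then $z_n$ is obtained
by applying to $z_0$ a polynomial in the contraction $2J_A-\Id$. By von
Neumann's inequality, the norm of this operator is at most the maximum
modulus of the polynomial on the unit circle. This gives
$\|z_n\|^2\leq\|z_0\|^2\max_{0\leq s\leq1}\prod_{k<n}(1-\tau_ks)$. For
\eqref{e:alt} with $\eta_j=(j+1)^{-1/2}$ and $n=2J$, the product is at
most $\exp(2s\sqrt J-Js^2)\leq e$. All linear orbits are then bounded,
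although some nonlinear orbit is not.
\end{remark}

Theorem~\ref{t:3} also limits the rate at which the series in
\eqref{e:classical} may tend to $-\infty$, however the steps are
arranged.

\begin{corollary}
Let $(\lambda_n)_{n\in\NN}$ be a bounded sequence in $\RPP$ with
property {\rm(iii)} of Corollary~\ref{c:2}, and set
$\sigma_n=\max\{0,-\sum_{k<n}\lambda_k(2-\lambda_k)\}$. Then
$\sum_{n\geq1}(\sigma_n/n)^2<+\infty$.
\end{corollary}
\begin{proof}
Suppose that $S_N=\sum_{n=1}^N(\sigma_n/n)^2\to+\infty$ and set
$h_k=S_N^{-1}\sum_{k<n\leq N}\sigma_n/n^2$. Exchanging the order of
summation yields $\sum_k\tau_kh_k=-1$. The adjoint form of Hardy's
inequality, $\sum_{k\geq0}(\sum_{n>k}a_n/n)^2\leq4\sum_{n\geq1}a_n^2$,
yields $\sum_kh_k^2\leq4/S_N\to0$. As $(\tau_k)_{k\in\NN}$ is bounded,
Theorem~\ref{t:3} gives a contradiction.
\end{proof}

Our last result shows that the divergence of the series in
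\eqref{e:classical} is not sufficient on its own. It also shows that
the product defining $\beta_j$ cannot be replaced by the sum
$\sum_{n=m_j}^{n_{j+1}-1}(\theta_n^2-1)$.

\begin{proposition}
\label{p:1}
Let $K\geq2$ and $m$ be integers such that $2^m\geq6(2K+1)^2$, and let
$(\lambda_n)_{n\in\NN}$ periodically take $K$ steps equal to $1$
followed by $m$ steps equal to $3$. Then \eqref{e:ppa} has a
nonconstant periodic orbit for some maximally monotone operator $A$ on
$\RR^2$ with $0\in A0$.
\end{proposition}
\begin{proof}
Set $a=2K+1$ and $\varepsilon=4a/(3(-2)^{m-1})$. Then
$|\varepsilon|\leq4/(9a)$, and hence
$|\varepsilon|(|\varepsilon|+2a)\leq1$. Define
\[
\begin{array}{c|c|c}
n&p_n&g_n\\ \hline
0&(a,a)&(-a,3a)\\
1&(a-2,0)&(2,a)\\
2\leq n<K&(a-2n,0)&(2,0)\\
K&(2,\varepsilon)&(1,-\varepsilon)\\
K<n<K+m&(0,0)&\big(0,3\varepsilon(-2)^{n-K-1}\big)
\end{array}
\]
and extend with period $K+m$. The points $z_n=p_n+g_n$ satisfy
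$z_{n+1}=p_n$ for $0\leq n<K$ and $z_{n+1}=p_n-2g_n$ for
$K\leq n<K+m$. In both cases, $z_{n+1}=z_n-\lambda_ng_n$.

Let us check monotonicity. Apart from rows $0$ and $K$, every pair in
the table, as well as the pair $(0,0)$, has the form
$((x,0),(\gamma,y))$, where $-2a\leq y\leq a$ and either $x=\gamma=0$,
or $3\leq x\leq a$ and $\gamma=2$. Any two such pairs are monotonically
related. For such a pair against rows $0$ and $K$, the products
$\scal{p-p'}{g-g'}$ are, respectively,
\[
-(a-x)(a+\gamma)+a(3a-y)\geq2a^2-a(a+2)\geq0
\quad\text{and}\quad
(2-x)(1-\gamma)-\varepsilon(\varepsilon+y)\geq0.
\]
Between rows $0$ and $K$, the product is
$(a-\varepsilon)(3a+\varepsilon)-(a-2)(a+1)\geq2a^2-1>0$.
\end{proof}

\begin{remark}
\label{r:burst}
With $K=60$ and $m=17$ in Proposition~\ref{p:1}, the sum of $\tau_n$
over a period is $9$, so that $\sum_n\lambda_n(2-\lambda_n)=+\infty$.
In view of Example~\ref{ex:1}(iv), the largest number of steps equal to
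$3$ that can periodically follow $K$ unit steps lies between
$\lfloor\frac12\log_2(K+1)\rfloor$ and $2\log_2K+O(1)$.
Theorem~\ref{t:2} thus gives the correct order.
\end{remark}

\section{Concluding remarks}
\label{sec:5}

The bound $\lambda_n<2$ in the method of partial inverses can be
replaced by a balance between short and long steps over each cycle, and
this balance may itself fail by square summable amounts. Since
Theorem~\ref{t:1} concerns an arbitrary firmly nonexpansive operator,
the same holds for the relaxed proximal point algorithm and for the
governing sequence of the Douglas--Rachford algorithm. Our results
concern convergence, and we do not claim that long steps improve its
worst-case speed. Nor have we characterized all admissible schedules:
the necessary and the sufficient conditions meet in the setting of
Corollary~\ref{c:2}, whereas for consecutive long steps a constant
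factor separates the two bounds in Remark~\ref{r:burst}. Finally, the
example in Theorem~\ref{t:3} is infinite-dimensional, and we leave open
whether the threshold is the same in Euclidean spaces.

\end{document}
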